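# Long–Horizon Optima of Policy Gradient with Parameter Exploration in Linear–Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policy Gradients with Parameter–based Exploration (PGPE) and its Newton variant optimize the mean of a Gaussian distribution over policies. This paper asks where the exact optimum lies on a linear–quadratic regulator with a long horizon $T$. We consider controllable plants with independent inputs, nondegenerate costs and initial states, and isotropic exploration of bounded variance $\sigma^2$. The answer is governed by $\sigma^2T$. Below a threshold, the optimum tends to the Riccati gain. If $\sigma^2T\to\infty$, it tends to the deadbeat gain for scalar plants, but with two or more states it diverges at least as fast as $\sigma\sqrt T$. In that case it is destabilizing for every single–input plant. For constant $\sigma$ and any number of inputs, the policies drawn around it are destabilizing with probability tending to one. With an orthogonal input matrix in even dimension, the optimal closed loop is asymptotically a quarter turn multiplied by about $0.345\,\sigma\sqrt T$. We also find the sharp threshold beyond which the Hessian estimate has exponentially large variance for every constant baseline.**

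## I. Introduction

Parameter–based exploration is an approach to Reinforcement Learning in which a deterministic controller is drawn at random and kept for a whole episode. PGPE [2] and evolution strategies [3] improve the distribution of the controller by gradient ascent. Manganini, Pirotta, Restelli and Bascetta [1] replaced the gradient with the Newton direction, obtaining N-PGPE, and extended the variance analysis of [4] to the Hessian. They tested the method on a scalar Linear–Quadratic Regulator (LQR), using a Gaussian of constant variance, and measured convergence against the analytic optimum.

This experiment raises a question. A Gaussian gives positive probability to destabilizing gains, so the infinite–horizon objective is infinite everywhere. Only its truncations to $T$ steps can be optimized. *What happens to their optima as $T$ grows, and is the scalar case representative?* One might expect the penalty on instability to select an ever more stable controller.

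The closest guarantees do not answer this. Montenegro et al. [5], in line with the smoothing bounds of [6], show that deploying the optimal mean loses at most $2L\sqrt d\,\sigma$ when the return is globally $L$–Lipschitz in the $d$ parameters. The LQR return has no such constant. Analyses of derivative–free LQR methods avoid the difficulty by using bounded perturbations that preserve stability [7], [8]. Han and Yang [9] obtain exponential growth of the gradient variance for exploration in the action space, when the mean closed loop is already unstable.

We show that the expectation above is right in dimension one and fails in every higher dimension: for constant $\sigma$, *the optimal distribution eventually consists almost entirely of destabilizing controllers*. The expected cost is dominated by rare draws with one large real eigenvalue. A mean closed loop that rotates makes such draws rarer, and this benefit outweighs the instability of all the typical draws.

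Parts of this mechanism are known elsewhere. Real eigenvalues dominate the upper tail of the spectral radius of large real Gaussian matrices [10]. The difference between real and complex perturbations is central to the theory of stability radii [11], [12], and skew–symmetric terms can stabilize continuous–time systems [13]. Our tools are Laplace's method [14] and the counting of real eigenvalues introduced by Edelman, Kostlan and Shub [15]. To our knowledge, the consequences for the optimum of a policy search objective have not been studied.

Section III computes the growth rate of the objective. Section IV treats the critical scale $\sigma^2\asymp1/T$, and Section V describes the optimum beyond it, with the main result in Theorem V.4. Section VI gives two examples.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $r(\cdot)$ for the spectral radius, and $x^+=\max(x,0)$. The positive constants $c,C$ do not depend on $T$ and may change between lines.

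### A. Linear–Quadratic Regulator

The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The policy $u_t=\theta x_t$ has $d=mn$ parameters, closed loop $M_\theta=A+B\theta$, and cost
$$L_T(\theta)=\mathbb E_{x_0}\sum_{t=0}^{T-1}\gamma^t\left(x_t^\top Qx_t+u_t^\top Ru_t\right),\qquad \gamma\in(0,1].$$
The following assumption holds throughout.

**Assumption II.1.** *The pair $(A,B)$ is controllable, $B$ has full column rank, and $Q$, $R$ and $\mathbb E[x_0x_0^\top]$ are positive definite.*

Put $\beta=\|B\|$ and $\ell(\theta)=\log(\gamma\, r(M_\theta)^2)$. The cost $L_\infty$ is finite exactly on $\{\ell<0\}$, where $L_T\to L_\infty$ locally uniformly with all derivatives. Its unique minimizer is the Riccati gain $\theta^*$.

The map $(x,u)\mapsto(x,Ax+Bu)$ is injective, so the stage cost is comparable to $|x_t|^2+|x_{t+1}|^2$. Hence, uniformly in $\theta$,
$$c\sum_{t=0}^{T}\gamma^t|M_\theta^t|^2\le L_T(\theta)\le C\sum_{t=0}^{T}\gamma^t|M_\theta^t|^2. \tag{1}$$
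Write a Schur form of $M$ as a diagonal plus a strictly triangular matrix. Products with $n$ strictly triangular factors vanish, so $\|M^t\|\le\sum_{j\le\min(t,n-1)}\binom tj r(M)^{t-j}|M|^j$. Therefore
$$c\,e^{T\ell(\theta)}\le L_T(\theta)\le C\big(T(1+|\theta|)\big)^{2n}e^{T\ell(\theta)^+}. \tag{2}$$

### B. PGPE

Let $Z$ have independent standard normal entries. With upper–level distribution $\mathcal N(\rho,\sigma^2I)$, PGPE and N-PGPE seek to minimize
$$F_T(\rho)=\mathbb E\,L_T(\rho+\sigma Z).$$
Since $L_T(\theta)\ge c|\theta|^2$, global minimizers exist. We denote any of them by $\rho_T$.

The Newton direction is $-(\nabla^2F_T)^{-1}\nabla F_T$. Viewing $Z$ as a vector in $\mathbb R^d$, the Hessian estimate of [1], with baseline $b$ and exact evaluations of $L_T$, is
$$\widehat H(b)=\frac1{N\sigma^2}\sum_{i=1}^N(Z_iZ_i^\top-I)\big(L_T(\rho+\sigma Z_i)-b\big).$$
Its variance is the sum of the variances of its entries.

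In all asymptotic statements, $\sigma=\sigma_T>0$ is bounded and
$$\tau_T:=\sigma^2T\longrightarrow\tau\in[0,\infty]\qquad(T\to\infty).$$
Constant variance is a special case of $\tau=\infty$.

## III. Growth Rate of the Objective

The growth of the cost competes with the Gaussian weight. We describe this competition by
$$\Lambda_\kappa(\rho)=\max_\theta\left\{\ell(\theta)-\frac{|\theta-\rho|^2}{2\kappa}\right\}\quad(\kappa>0),\qquad h(\rho)=\inf_{\ell(\theta)>0}\frac{|\theta-\rho|^2}{2\ell(\theta)}.$$
First we show that large gains are always fragile.

**Lemma III.1.** *Fix $\delta>0$ and let $|\rho|\to\infty$. Then $\max_{|\Delta|\le\delta}r(M_{\rho+\Delta})\to\infty$, and $r(M_{\rho+\delta Z})\to\infty$ in probability.*

*Proof.* The maps $p_\rho(\Delta)=(\operatorname{tr}M_{\rho+\Delta}^k)_{k=1}^{n+1}$ lie in a finite–dimensional space of polynomials. Suppose that they are bounded along a sequence. Their derivatives at zero show that $M_\rho^jB$ is bounded for $j\le n$. Since $B\rho M_\rho^jB=M_\rho^{j+1}B-AM_\rho^jB$, the matrices $\rho M_\rho^jB$ are bounded for $j<n$. Induction using
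$$\rho A^jB=\rho M_\rho^jB-\sum_{i<j}(\rho A^{j-1-i}B)(\rho M_\rho^iB)$$
bounds $\rho A^jB$ for $j<n$. Controllability then bounds $\rho$.

Thus $|\rho|\to\infty$ forces $p_\rho\to\infty$ in every norm. As $|\operatorname{tr}M^k|\le n\,r(M)^k$, the supremum norm on the ball gives the first claim. For the second, every sequence has a subsequence along which $p_\rho$ divided by its norm converges to a nonzero polynomial map. This limit is almost surely nonzero at $\delta Z$. ∎

**Lemma III.2.** *The function $\Lambda_\kappa(\rho)$ is finite, jointly continuous, nondecreasing in $\kappa$, and tends to infinity with $|\rho|$. Moreover, $\{h\ge\kappa\}=\{\Lambda_\kappa\le0\}$, the function $h$ attains a finite maximum, and $h(\rho)>0$ if and only if $\ell(\rho)<0$.*

*Proof.* The function $e^{\ell}$ is continuous, grows at most quadratically, and is unbounded by Lemma III.1. The maximization defining $e^{\Lambda}$ can therefore be restricted, locally in $(\kappa,\rho)$, to a compact set. This gives finiteness and continuity, and Lemma III.1 gives coercivity. Monotonicity and the set identity follow from the definitions. Thus $h$ is finite with compact superlevel sets, and attains its maximum.

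If $\ell(\rho)<0$, then $\{\ell>0\}$ is at positive distance from $\rho$ and $\ell(\theta)\le C(1+|\theta-\rho|)$. Hence $h(\rho)>0$.

If $\ell(\rho)\ge0$, take $M_\rho v=\lambda v$ with $|\lambda|=r(M_\rho)$. By controllability, $[\lambda I-M_\rho,\ B]$ has full row rank. So for small $\epsilon>0$ we can solve
$$((1+\epsilon)\lambda I-M_\rho)v_\epsilon=Bu_\epsilon,\qquad v_\epsilon=v+O(\epsilon),\quad u_\epsilon=O(\epsilon).$$
If $\lambda$ is real, take all vectors real. Otherwise $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent. In both cases there is a real $\Delta=O(\epsilon)$ with $\Delta v_\epsilon=u_\epsilon$. Then $\ell(\rho+\Delta)\ge2\log(1+\epsilon)$, and letting $\epsilon\to0$ gives $h(\rho)=0$. ∎

Since the optima may diverge, we need a Laplace estimate that is uniform in $\rho$.

**Lemma III.3.** *For $\epsilon\in(0,1)$ and $k\in\{1,2\}$, there are $c,C>0$ such that, for all $T$ and $\rho$,*
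$$cT^{-nd}e^{kT\Lambda_{(1-\epsilon)k\tau_T}(\rho)}\le\mathbb E\,L_T(\rho+\sigma Z)^k\le C\big(T(1+|\rho|)\big)^{2nk}e^{kT\Lambda_{(1+\epsilon)k\tau_T}(\rho)^+}.$$

*Proof.* For every $\kappa>0$,
$$T\ell(\rho+\sigma z)^+\le T\Lambda_\kappa(\rho)^++\frac{\tau_T}{2\kappa}|z|^2. \tag{3}$$
Inserting this in (2) with $\kappa=(1+\epsilon)k\tau_T$ and integrating gives the upper bound.

For the lower bound, put $g(z)=r(M_{\rho+\sigma z})$. Fix $z_0$ with $g(z_0)>0$, and let $z_1$ maximize $g$ on the closed unit ball $\mathcal B$ around $z_0$. The coefficients of
$$\chi_z(\zeta)=\det\big(\zeta I-M_{\rho+\sigma z}/g(z_1)\big)$$
are polynomials in $z$ of degree at most $n$, bounded by $2^n$ on $\mathcal B$. By equivalence of norms, their Lipschitz constants on $\mathcal B$ are bounded in terms of $m,n$ alone. Take a root $\zeta_1$ of $\chi_{z_1}$ with modulus one. For $z\in\mathcal B$,
$$\big(1-g(z)/g(z_1)\big)^n\le|\chi_z(\zeta_1)|\le C|z-z_1|.$$
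Thus $g\ge(1-\frac1{2T})g(z_0)$ on a part of $\mathcal B$ with volume at least $cT^{-nd}$. The Gaussian density on $\mathcal B$ is at least $c\,e^{-|z_0|^2/(2(1-\epsilon))}$. Apply (2) and maximize over $z_0$. ∎

In particular, for any gains $\rho_T'=O(T)$, the optimality of $\rho_T$ gives
$$\Lambda_{(1-\epsilon)\tau_T}(\rho_T)-o(1)\le\frac1T\log F_T(\rho_T)\le\Lambda_{(1+\epsilon)\tau_T}(\rho'_T)^++o(1). \tag{4}$$

## IV. The Critical Scale

In this section $\tau<\infty$, so $\sigma\to0$.

### A. Newton direction

The variance bounds of [1] assume bounded rewards. The following theorem is their counterpart for the LQR.

**Theorem IV.1.** *Let $\tau<\infty$ and fix $\rho$ with $\ell(\rho)<0$.*

1. *If $\tau<h(\rho)$, then $F_T$, $\nabla F_T$ and $\nabla^2F_T$ converge at $\rho$ to $L_\infty$, $\nabla L_\infty$ and $\nabla^2L_\infty$. If $\tau>h(\rho)$, then $F_T(\rho)\ge e^{cT}$ for large $T$.*
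2. *If $\tau<h(\rho)/2$, then $\min_b\mathbf{Var}\,\widehat H(b)\le C/(N\sigma^2)$. If $\tau>h(\rho)/2$, then $\min_b\mathbf{Var}\,\widehat H(b)\ge e^{cT}/N$ for large $T$.*

*Proof.* Put $Y=L_T(\rho+\sigma Z)$ and let $k\in\{1,2\}$. If $k\tau<h(\rho)$, use (2) and (3) with $\kappa=h(\rho)$. Since $T=O(\sigma^{-2})$, for all fixed $j$ and $\delta>0$ we get
$$\mathbb E\big[(1+|Z|)^jY^k\,\mathbf 1_{\{\sigma|Z|>\delta\}}\big]=O(e^{-c/\sigma^2}). \tag{5}$$
For small $\delta$, the first three derivatives of $L_T$ are uniformly bounded within distance $\delta$ of $\rho$. Insert the second–order Taylor expansion in
$$F_T=\mathbb EY,\qquad\nabla F_T=\sigma^{-1}\mathbb E[ZY],\qquad\nabla^2F_T=\sigma^{-2}\mathbb E[(ZZ^\top-I)Y].$$
By (5) with $k=1$, these differ by $O(\sigma)$ from the corresponding quantities for $L_T$, which proves convergence. Similarly, $b=L_T(\rho)$ gives $|Y-b|\le C\sigma|Z|$ when $\sigma|Z|\le\delta$. With (5) for $k=2$, this proves the upper bound on the variance.

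If $k\tau>h(\rho)$, Lemmas III.2 and III.3 give $\mathbb EY^k\ge e^{cT}$. This completes part 1, and it remains to show that no baseline cancels this growth.

Let $\nu$ and $q$ be the mean and standard deviation of $(|Z|^2-d)(Y-b)$. Taking the trace of $\widehat H(b)$ shows that $q^2\le dN\sigma^4\,\mathbf{Var}\,\widehat H(b)$. On the ball $|Z|^2\le d+1$, the variable $Y$ is uniformly bounded, and the functions $1$ and $|Z|^2-d$ are linearly independent. Restricting the identity
$$\big\|(|Z|^2-d)Y-b(|Z|^2-d)-\nu\big\|_{L^2}=q$$
to this ball gives $|b|+|\nu|\le C(1+q)$. Consequently $\|(|Z|^2-d)Y\|_{L^2}\le C(1+q)$. Outside the ball $|Z|^2-d\ge1$, so $\mathbb EY^2\le C(1+q)^2$ uniformly in $b$. ∎

So when $\nabla^2L_\infty(\rho)$ is nonsingular, the exact Newton direction is asymptotically correct for $\tau<h(\rho)$. The variance of the Hessian estimate explodes already at half that value.

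### B. Location of the optimum

Define $\tau_1=h(\theta^*)$ and $\tau_2=\max h$, so that $0<\tau_1\le\tau_2<\infty$. For $0<\kappa\le\tau_2$, let
$$V(\kappa)=\min\{L_\infty(\rho):h(\rho)\ge\kappa\}.$$
By Lemma III.2, $V$ is finite and nondecreasing.

**Theorem IV.2.** *The optima behave as follows.*

1. *If $\tau<\tau_1$, then $\rho_T\to\theta^*$.*
2. *If $\tau_1<\tau<\tau_2$, then $\rho_T$ is bounded. Every limit point $\bar\rho$ satisfies $h(\bar\rho)\ge\tau$, hence $\bar\rho\ne\theta^*$, and $V(\tau)\le L_\infty(\bar\rho)\le V(\tau+)$.*
3. *If $\tau_2<\tau<\infty$, then $\rho_T$ is bounded, every limit point minimizes $\Lambda_\tau$, and $T^{-1}\log F_T(\rho_T)\to\min\Lambda_\tau>0$.*

*Proof.* Let $\tau<\tau_2$. Comparison with any $\rho$ such that $h(\rho)>\tau$ gives $\limsup F_T(\rho_T)\le V(\tau+)$, by Theorem IV.1. Since $F_T(\rho)\ge c|\rho|^2$, the optima are bounded.

Suppose that $\rho_T\to\bar\rho$ along a subsequence. For fixed $S$ and $T\ge S$, we have $F_T(\rho_T)\ge\mathbb EL_S(\rho_T+\sigma Z)\to L_S(\bar\rho)$. Hence $L_\infty(\bar\rho)\le V(\tau+)$. When $\tau<\tau_1$, this bound is $L_\infty(\theta^*)$, which proves part 1. By (4), $\Lambda_\kappa(\bar\rho)\le0$ for every $0<\kappa<\tau$, which proves part 2.

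If $\tau>\tau_2$, then $\min\Lambda_\tau>0$. Apply (4) with $\rho'_T$ a minimizer of $\Lambda_\tau$, use coercivity and continuity, and let $\epsilon\to0$. ∎

Between the thresholds, for all but countably many $\tau$, the limit solves the LQR under the robustness constraint $h\ge\tau$. Beyond $\tau_2$ the reward is forgotten: the minimizers of $\Lambda_\tau$ do not depend on $Q$, $R$, $\gamma$ or the initial distribution.

## V. Beyond the Second Threshold

### A. Scalar case

In dimension one, the optimum tends to the deadbeat gain, whose closed loop is zero.

**Theorem V.1.** *If $n=1$, then $\tau_2=e/(2\gamma\beta^2)$. For $\tau_2<\tau\le\infty$, we have $\rho_T=-A/B+O(\sigma/\sqrt T)$.*

*Proof.* Here $\Lambda_\kappa(\rho)$ increases with $|M_\rho|$ and equals $\log(2\gamma\beta^2\kappa)-1$ when $M_\rho=0$. This gives $\tau_2$.

Let $w_t=(\gamma\beta^2\sigma^2)^t(2t-1)!!$. All terms in the binomial expansion of $\mathbb E(M_\rho+\beta\sigma Z)^{2t}$ are nonnegative. Keeping those of degree zero and two in $M_\rho$ and using (1),
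$$c\sum_{t\le T}w_t\left(1+\frac{tM_{\rho_T}^2}{\beta^2\sigma^2}\right)\le F_T(\rho_T)\le F_T(-A/B)\le C\sum_{t\le T}w_t.$$
The sequence $w_t$ is log–convex, $w_0=1$, and $w_T\ge e^{cT}$ by Stirling's formula. Thus $\sum_{t\le T/2}w_t\le Tw_T^{1/2}=o(w_T)$, so $\sum tw_t\ge cT\sum w_t$. It follows that $M_{\rho_T}^2=O(\sigma^2/T)$. ∎

### B. Fully actuated case

For a real square matrix $X$, define
$$\Phi(X)=\max_W\left\{2\log r(X+W)-\tfrac12|W|^2\right\},\qquad\Phi_0=\Phi(0)=\log2-1,$$
where $W$ is real. If $m=n$ and $B^\top B=\beta^2I$, a change of variables gives
$$\Lambda_\kappa(\rho)=\log(\gamma\beta^2\kappa)+\Phi\big(M_\rho/(\beta\sqrt\kappa)\big). \tag{6}$$
In particular, $\Phi$ is continuous and coercive.

For even $n$, let $\mathcal K_n$ be the set of skew–symmetric orthogonal matrices. These turn every vector through a right angle. Let $\varphi$ solve $\varphi+\sinh\varphi=\log2$, and put
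$$\omega=2\sinh(\varphi/2)\approx0.3449.$$

**Lemma V.2.** *For even $n$, the minimum of $\Phi$ is $\Phi_0-\omega^2/2$, and the set of minimizers is $\omega\mathcal K_n$.*

*Proof.* The function $\psi(\alpha)=\max_{y>0}\{\log y-(y-\alpha)^2/2\}$ is strictly increasing. For $\alpha=\omega$, the maximum is attained at $y=e^{\varphi/2}$. Hence
$$2\psi(\omega)=\varphi-e^{-\varphi}=\log2-\cosh\varphi=\Phi_0-\omega^2/2=:\Phi_*.$$

*Upper bound.* Let $K\in\mathcal K_n$ and let $\lambda\neq0$ be an eigenvalue of $\omega K+W$. If $\lambda$ is real, with unit eigenvector $v$, then $|W|^2\ge|\lambda v-\omega Kv|^2=\lambda^2+\omega^2$. Thus $2\log|\lambda|-|W|^2/2\le\Phi_*$.

Otherwise $(\omega K+W)U=US$, where $U$ has two real orthonormal columns and $\det S=|\lambda|^2$. Let $y_1,y_2$ be the singular values of $S$. The Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values [16]. Therefore
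$$|W|^2\ge|US-\omega KU|^2\ge(y_1-\omega)^2+(y_2-\omega)^2.$$
Since $y_1y_2=|\lambda|^2$, we get $2\log|\lambda|-|W|^2/2\le2\psi(\omega)$. So $\Phi(\omega K)\le\Phi_*$.

*Lower bound.* For a unit vector $v$, the perturbations $W=(\pm\sqrt2\,v-Xv)v^\top$ give
$$\Phi(X)\ge\Phi_0+\sqrt2\,|v^\top Xv|-\tfrac12|Xv|^2. \tag{7}$$
Also, $X$ has a real invariant plane $\mathcal P$. Let $\alpha_1,\alpha_2$ be the singular values of $X|_{\mathcal P}$. A perturbation within $\mathcal P$ changes them to any $y_1,y_2>0$ with $|W|^2=\sum_i(y_i-\alpha_i)^2$, and then $r(X+W)^2\ge y_1y_2$. Hence
$$\Phi(X)\ge\psi(\alpha_1)+\psi(\alpha_2). \tag{8}$$
If $\alpha$ is the least singular value of $X$, then $\alpha_i\ge\alpha$, and
$$\Phi(X)\ge\max\{\Phi_0-\alpha^2/2,\ 2\psi(\alpha)\}\ge\Phi_*.$$

*Equality.* If $\Phi(X)=\Phi_*$, then $\alpha=\omega$, and (8) forces $\alpha_1=\alpha_2=\omega$. By (7), $v^\top Xv=0$ on $\mathcal P$, so $X|_{\mathcal P}\in\omega\mathcal K_2$. Since $\omega$ is the least singular value, $X^\top Xv=\omega^2v$ on $\mathcal P$. Thus $X^\top\mathcal P=X^\top X\mathcal P=\mathcal P$, and $\mathcal P^\perp$ is invariant under $X$. As $\Phi(X|_{\mathcal P^\perp})\le\Phi(X)$, induction on $n$ finishes the proof. ∎

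**Theorem V.3.** *Let $m=n$ be even and $B^\top B=\beta^2I$. Then $\tau_2=e^{1+\omega^2/2}/(2\gamma\beta^2)$. For $\tau_2<\tau\le\infty$,*
$$\operatorname{dist}\left(\frac{A+B\rho_T}{\beta\sigma\sqrt T},\ \omega\mathcal K_n\right)\longrightarrow0.$$

*Proof.* The value of $\tau_2$ follows from (6) and Lemma V.2. Put $X_T=M_{\rho_T}/(\beta\sqrt{\tau_T})$. For a fixed $X$, choose $\rho'_T$ with $M_{\rho'_T}=\beta\sqrt{(1+\epsilon)\tau_T}\,X$. The positive part in (4) can be dropped because $\tau>\tau_2$. By (6),
$$\Phi\big(X_T/\sqrt{1-\epsilon}\big)\le\Phi(X)+\log\frac{1+\epsilon}{1-\epsilon}+o(1). \tag{9}$$
Thus $X_T$ is bounded, and letting $\epsilon\to0$ shows that its limit points minimize $\Phi$. This step does not use the parity of $n$. Lemma V.2 identifies the minimizers. ∎

### C. General case

Divergence requires neither full actuation nor even dimension.

**Theorem V.4.** *Consider Assumption II.1. Let $n\ge2$, let $\sigma$ be bounded, and let $\sigma^2T\to\infty$.*

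1. *Every sequence of optima satisfies $\liminf|\rho_T|/(\sigma\sqrt T)>0$.*
2. *If $B^\top B=\beta^2I$, and in particular if $m=1$, then $\liminf r(A+B\rho_T)/(\sigma\sqrt T)>0$. Hence $L_\infty(\rho_T)=\infty$ for all large $T$.*
3. *If $\sigma$ is constant and $\theta\sim\mathcal N(\rho_T,\sigma^2I)$, then $r(A+B\theta)\to\infty$ in probability.*

Call the plant *exceptional* if $m=n$ is odd and $B^\top B=\beta^2I$. For all other plants, the proof compares values of
$$\widetilde\Lambda_\kappa(\rho):=\Lambda_\kappa(\rho)-\log(\gamma s^2)=\max_W\left\{2\log r\big(M_{\rho+\sqrt\kappa W}/s\big)-\tfrac12|W|^2\right\},\qquad s=\beta\sqrt\kappa.$$
We use one elementary fact. Suppose that $M_{\rho+\sqrt\kappa W}/s$ is similar to an affine function of $W$ whose coefficients converge as $\kappa\to\infty$. Then $r(\cdot)^2e^{-|W|^2/2}$ converges uniformly in $W$, so the maximum converges too.

**Lemma V.5.** *If $n\ge2$ and the plant is not exceptional, there are $\eta>0$ and gains $\rho^\kappa=O(\kappa)$ such that $\limsup_{\kappa\to\infty}\widetilde\Lambda_\kappa(\rho^\kappa)\le\Phi_0-\eta$.*

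*Proof.* After orthogonal changes of state and input coordinates, $B=\beta\binom D0$, with $D$ diagonal and $1=D_1\ge\dots\ge D_m>0$. The first $m$ rows of the closed loop can be chosen freely. The others are $(A_{21},A_{22})$. Split $W=(W_1,W_2)$, with $W_1$ square.

*Case 1: $m$ is even.* Choose the first rows to be $(s\omega K,0)$, with $K\in\mathcal K_m$. The limiting matrix has spectral radius $r(\omega K+DW_1)$. Since $|DW_1|\le|W|$, Lemma V.2 gives the claim with $\eta=\omega^2/2$.

*Case 2: $m$ is odd and $m<n$.* Controllability gives $A_{21}\ne0$, so $f^\top A_{21}=a^\top$ for some $f$ and some unit vector $a$. Let $K'$ be skew–symmetric, vanish on $a$, and be isometric on $a^\perp$. Choose the first rows to be $(s\omega K',-s^2\omega^2af^\top)$. After conjugation by $\operatorname{diag}(I,sI)$, the matrix $M_{\rho^\kappa+\sqrt\kappa W}/s$ tends to
$$\begin{pmatrix}\omega K'+DW_1&-\omega^2af^\top\\A_{21}&0\end{pmatrix}.$$
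If $(x,y)$ is an eigenvector with nonzero eigenvalue, then $x\ne0$. Moreover, $(x,\omega f^\top y)$ is an eigenvector, with the same eigenvalue, of
$$\omega\begin{pmatrix}K'&-a\\a^\top&0\end{pmatrix}+\begin{pmatrix}DW_1&0\\0&0\end{pmatrix}.$$
The first term lies in $\omega\mathcal K_{m+1}$, so Lemma V.2 applies again.

*Case 3: $m=n$ is odd and $D_n<1$.* Choose the closed loop $sX^\circ$, where $X^\circ=\omega'\operatorname{diag}(K,0)$, $K\in\mathcal K_{n-1}$, and $0<\omega'<1$. A nonreal eigenvalue $\lambda$ of $X^\circ+DW$ occurs with its conjugate, so
$$2|\lambda|^2\le|X^\circ+DW|^2\le(\omega'\sqrt n+|W|)^2.$$
The resulting upper bound on $2\log|\lambda|-|W|^2/2$, maximized over $W$, tends to $-1<\Phi_0$ as $\omega'\to0$. Fix $\omega'$ so that it is below $\Phi_0$. For a real eigenvalue with unit eigenvector $v=(v',v_n)$,
$$|W|^2\ge|Wv|^2\ge(\lambda^2+\omega'^2)|v'|^2+\lambda^2v_n^2/D_n^2. \tag{10}$$
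Its value is therefore at most $\Phi_0-\min\{\omega'^2/2,\,-2\log D_n\}$. ∎

**Lemma V.6.** *Let $\kappa\to\infty$, with $\rho$ depending on $\kappa$. Suppose either that $|\rho|=o(\sqrt\kappa)$, or that $B^\top B=\beta^2I$ and $r(M_\rho)=o(\sqrt\kappa)$. Then $\liminf\widetilde\Lambda_\kappa(\rho)\ge\Phi_0$.*

*Proof.* In the first case, the limiting matrix is $BW/\beta$. A rank–one $W$ of norm $\sqrt2$, aligned with the leading singular vectors of $B$, gives the value $\Phi_0$.

In the second case, put $\lambda=\sqrt2\,s$ and $S=(I-\rho(\lambda I-A)^{-1}B)^{-1}$. This inverse exists for large $\kappa$, and
$$G:=(\lambda I-M_\rho)^{-1}B=(\lambda I-A)^{-1}BS,\qquad\det S=\frac{\det(\lambda I-A)}{\det(\lambda I-M_\rho)}\to1.$$
Therefore $\|G\|\ge\beta\|S\|/(\lambda+\|A\|)\ge(1-o(1))/\sqrt{2\kappa}$. Take a unit vector $u$ such that $x=Gu$ has norm $\|G\|$, and put $\Delta=ux^\top/|x|^2$. Then $M_{\rho+\Delta}x=\lambda x$ and $|\Delta|^2\le(2+o(1))\kappa$. Hence $\widetilde\Lambda_\kappa(\rho)\ge\log2-1-o(1)$. ∎

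*Proof of Theorem V.4.* Part 3 follows from part 1 and Lemma III.1.

Suppose that the plant is not exceptional and that part 1 or 2 fails. Along a subsequence, apply Lemma V.6 to the left side of (4) and Lemma V.5 to its right side. This gives
$$\log(1-\epsilon)+\Phi_0\le\log(1+\epsilon)+\Phi_0-\eta,$$
which is false for small $\epsilon$.

Now let the plant be exceptional, so $n\ge3$. A real eigenvalue is unavoidable, and we must keep track of powers of $T$. Put $s=\beta\sqrt{\tau_T}$ and $X_T=M_{\rho_T}/s$.

*Step 1: reduction.* Take $X^\circ$ from Case 3. The same estimates, now with $D=I$, show that $\Phi(X^\circ)=\Phi_0$. By (10), the only maximizing perturbations are $W=\pm\sqrt2\,e_ne_n^\top$, where $e_n$ is the last basis vector. By (9), $X_T$ is bounded and every limit point $\bar X$ satisfies $\Phi(\bar X)\le\Phi_0$.

Such an $\bar X$ cannot be nilpotent and nonzero. Indeed, $\sqrt2I-\bar X$ would then be a nonnormal matrix with determinant $2^{n/2}$, so its least singular value would be below $\sqrt2$. A perturbation of norm less than $\sqrt2$ would give $\bar X$ the eigenvalue $\sqrt2$, and so $\Phi(\bar X)>\Phi_0$.

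It therefore suffices to show that $\liminf\|X_T\|>0$. This gives part 2, and part 1 follows from $r(M_\rho)\le\|A\|+\beta|\rho|$.

*Step 2: counting real eigenvalues.* If $M_\rho=sX$, the sampled closed loop has the law of $\beta\sigma(P+Z)$, with $P=\sqrt TX$. Let $E_T(X)$ be the expected sum of $\lambda^{2T}$ over the real eigenvalues of $P+Z$. Then
$$E_T(X)=\frac{1}{2(2\pi)^{n/2}}\int_{\mathbb R}\int_{|v|=1}\lambda^{2T}e^{-|\lambda v-Pv|^2/2}\,\mathbb E\big|\det(\lambda I-U_v^\top PU_v-Z')\big|\,dv\,d\lambda. \tag{11}$$
Here the columns of $U_v$ are an orthonormal basis of $v^\perp$, and $Z'$ is a standard Gaussian matrix of order $n-1$.

This is the computation of [15] with a nonzero mean. It follows from the Kac–Rice formula [17, Ch. 6] for the zeros of $(\lambda,v)\mapsto(P+Z-\lambda I)v$. The density of this Gaussian field at zero gives the exponential factor. Its absolute Jacobian at a zero is the displayed determinant, with $Z'=U_v^\top ZU_v$ independent of $Zv$. Each eigenvalue is counted twice.

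Let $\Gamma_T=\int_0^\infty y^{2T+n-1}e^{-y^2/2}dy$. Then $\log\Gamma_T=T\log T+T\Phi_0+O(\log T)$, and the range $y\ge\sqrt T$ carries a fraction of $\Gamma_T$ tending to one.

*Step 3: lower bound for $\|X\|\le1/2$.* Since $n$ is odd, $Pv_0=\lambda_0v_0$ for some real unit vector $v_0$. On the spherical cap $|v-v_0|\le(1+\|P\|)^{-1}$,
$$\operatorname{dist}(Pv,\mathbb Rv)\le|(P-\lambda_0I)(v-v_0)|\le2.$$
For such $v$, put $\lambda=v^\top Pv\pm y$, using the sign of $v^\top Pv$, with $y\ge\sqrt T$. Then $|\lambda|\ge y$ and $|\lambda v-Pv|^2\le y^2+4$. By multilinearity of the determinant and Jensen's inequality, the expectation in (11) is at least $|\det(\lambda I-U_v^\top PU_v)|\ge(y/2)^{n-1}$. The cap has area at least $c(1+\|P\|)^{-(n-1)}$. With (2), this gives
$$F_T(\rho)\ge c\,(\gamma\beta^2\sigma^2)^TE_T(X)\ge c\,(\gamma\beta^2\sigma^2)^T\,\Gamma_T\,(1+\sqrt T\|X\|)^{-(n-1)}. \tag{12}$$

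*Step 4: upper bound at $X^\circ$.* Here $|\lambda v-Pv|^2=\lambda^2+\omega'^2T|v'|^2$, and the expectation in (11) is at most $C(|\lambda|+\sqrt T)^{n-1}$. Integration gives
$$E_T(X^\circ)\le C\,\Gamma_TT^{-(n-1)/2}.$$

Let $M_{\rho^\circ}=sX^\circ$ and $W=Z/\sqrt T$. At each of the two maximizing perturbations, $X^\circ+W$ has a simple, real, strictly dominant eigenvalue $\pm\sqrt2$. On a small open neighborhood $\mathcal U$ of these perturbations, the dominant eigenvalue stays real with modulus at least one. By the spectral gap, $|(X^\circ+W)^t|\le C\,r(X^\circ+W)^t$ there for all $t$. Since $\gamma s^2\to\infty$, the sum in (1) is bounded by a geometric series. The event $W\in\mathcal U$ thus contributes at most $C(\gamma\beta^2\sigma^2)^TE_T(X^\circ)$ to $F_T(\rho^\circ)$.

By compactness and decay at infinity, there are $\epsilon,\eta>0$ such that
$$2\log r(X^\circ+W)\le\Phi_0-\eta+\frac{|W|^2}{2(1+\epsilon)}\qquad(W\notin\mathcal U).$$
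By (2), the remaining event contributes at most $T^{O(1)}\big(1+(\gamma s^2)^Te^{T(\Phi_0-\eta)}\big)$. This is exponentially smaller than $(\gamma\beta^2\sigma^2)^T\Gamma_T$. Consequently,
$$F_T(\rho^\circ)\le C\,(\gamma\beta^2\sigma^2)^T\,\Gamma_T\,T^{-(n-1)/2}. \tag{13}$$
Since $F_T(\rho_T)\le F_T(\rho^\circ)$, (12) and (13) show that either $\|X_T\|>1/2$ or $1+\sqrt T\|X_T\|\ge c\sqrt T$. ∎

## VI. Examples

### A. Scalar regulator

The standard domain of [1] has $A=B=Q=R=1$ and $\gamma=0.99$. For these data the Riccati equation gives $\theta^*\approx-0.615$. A one–dimensional minimization gives $\tau_1\approx0.77$, and Theorem V.1 gives $\tau_2\approx1.37$. The experiments of [1] use $\sigma=0.01$ and $T=30$, so $\sigma^2T=0.003$, far below both thresholds. With the same $\sigma$ and $T\to\infty$, the optimum tends to $-1$.

### B. Planar regulator

Consider $x_{t+1}=u_t$ in $\mathbb R^2$, with $\gamma=1$. The Riccati gain is zero, since doing nothing brings the state to the origin in one step. By (6) and Theorem V.3, $\tau_1=e/2\approx1.359$ and $\tau_2\approx1.442$. For $\tau_2<\tau<\infty$, the optima approach
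$$\pm\,\omega\sqrt\tau\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
These gains are destabilizing once $\tau>\omega^{-2}\approx8.41$.

Since $F_T$ is even, the Riccati gain is a stationary point at every horizon, and the exact Newton step vanishes there whenever it is defined. Yet for $\tau>\tau_2$, Lemma III.3 and (6) show that its objective value exceeds the optimum by the factor $e^{(\omega^2/2+o(1))T}$.

## VII. Conclusions

Under Assumption II.1, the optimum of the isotropic Gaussian PGPE objective recovers the Riccati gain when $\sigma^2T$ tends to a limit below $\tau_1$. With constant variance and a growing horizon, scalar plants receive the most stable controller available. Every plant with two or more states receives a distribution whose typical member is destabilizing.

These results concern the exact objective and its global optima, and we have not analyzed the iterates of sampled algorithms. For finite $\tau$, a batch of $e^{o(T)}$ policies stays within $o(1)$ of its mean with probability tending to one. It therefore misses the distant draws that move the optimum. The estimates remain unbiased, but unbiasedness alone cannot explain good behavior in this regime.

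Two questions remain open. When $B$ has unequal singular values, we proved that the optimal mean diverges and that, for constant $\sigma$, its samples are destabilizing. We did not prove that the mean itself is destabilizing. Nor did we treat general covariance matrices, which change the relative cost of real and complex eigenvalues.
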